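\documentclass[12pt]{article}
\usepackage{amssymb, amsfonts, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\cC}{{\mathcal C}}\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}\newcommand{\cK}{{\mathcal K}}
\newcommand{\E}{{\mathbb E}}\renewcommand{\P}{{\mathbb P}}
\newcommand{\N}{{\mathbb N}}\newcommand{\R}{{\mathbb R}}\newcommand{\Z}{{\mathbb Z}}
\DeclareMathOperator{\V}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\Ent}{Ent}
\newcommand{\pmax}{p_d^{\max}}\newcommand{\pmin}{p_d^{\min}}
\newcommand{\pmon}{p_d^{\rm mon}}

\begin{document}

\title{Most and least likely ordinal patterns in fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

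\begin{abstract}
In fractional Brownian motion (fBm), the two monotone patterns are the most likely ordinal patterns of order $d=2$, whatever the Hurst parameter $H$. We ask whether they keep this position at higher orders, and how large or small the probability of a long pattern can be.

We show that the monotone patterns are the most likely ones at all orders if and only if $H\geq\frac12$. For $H<\frac12$, we determine both their probability and the largest pattern probability up to a factor $e^{o(d)}$, and prove that the latter is exponentially larger. The first of these formulas sharpens the known bounds on the persistence probability of fractional Gaussian noise. We also find the total weight of the patterns within a given exponential factor of the maximum and, for every $H$, the asymptotics of the smallest pattern probability.
\end{abstract}

\section{Introduction}\label{intro}

An ordinal pattern of order $d$ records how $d+1$ successive values of a time series are ranked. Bandt and Shiha \cite{BandtShiha} computed the pattern probabilities of fractional Brownian motion (fBm) for $d\leq3$. Sinn and Keller \cite{SinnKeller} studied how to estimate pattern probabilities, and Betken et {\it al.} \cite{Betken} added limit theorems under strong long range dependence.

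The Zero Crossing estimator of the Hurst parameter $H$ discussed in \cite{SinnKeller} rests on the fact that each monotone pattern of order $2$ has probability $\frac1\pi\arcsin 2^{H-1}$, while the four other patterns share the rest equally. This number always exceeds $\frac16$. So the monotone patterns come first even for $H<\frac12$, where the increments are negatively correlated. Is this true at every order? If not, how likely is the most likely pattern? As noted in \cite{SinnKeller}, closed formulas for the relevant orthant probabilities are in general lacking from dimension $4$ on.

For random walks, Elizalde and Martinez \cite{Elizalde} and Denoncourt \cite{Denoncourt} have obtained identities, inequalities and, for special step distributions, exact formulas at all orders. These depend on the independence of the steps. For fBm with $H\neq\frac12$, the closest results known to us concern the probability $\pmon$ of the increasing pattern. This is the probability that $d$ successive increments are positive, that is, the persistence probability of fractional Gaussian noise. (The persistence of fBm itself, see e.g.\ \cite{Moench}, is a different problem.) By the work of Dembo and Mukherjee \cite{DemboMukherjee} and of Feldheim, Feldheim and Nitzan \cite{FFN}, $-\log\pmon$ is of the order $d^{2-2H}\log d$ for $H>\frac12$, and of the order $d\log d$ for $H<\frac12$. These results apply to large classes of Gaussian processes and determine the logarithm up to constant factors.

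In Sec.~\ref{volumes} we settle the easy case $H\geq\frac12$ and express pattern probabilities as volumes. In Sec.~\ref{most} we show for $H<\frac12$ that $\pmon$ and the largest pattern probability $\pmax$ satisfy
\[
(\pmon)^{1/d}\ \sim\ c_HM_H\,d^{H-\frac12},\qquad
(\pmax)^{1/d}\ \sim\ c_HA_H\,d^{H-\frac12}
\]
(Theorem \ref{limit}). The constant $c_H$ is explicit. The number $\log A_H$ is the largest entropy of the occupation measure of a function in the unit ball of the Cameron--Martin space of fBm, and $\log M_H$ is the same maximum over monotone functions. Theorem \ref{strict} states that $A_H>M_H$ for every $H<\frac12$, so the answer to our first question is negative. The proof shows that a rising path gains from beginning with a short descent.

Sec.~\ref{weight} deals with the patterns of probability at least $a^d\pmax$, where $0<a<1$. For every $H<\frac12$, their total weight is $(1-a^2)^{d/2}e^{o(d)}$ (Theorem \ref{mass}). It follows that superexponentially many patterns are more likely than the monotone ones. We also obtain the first two terms of the R\'enyi permutation entropies of index $q>1$, whose growth in fBm was examined numerically by Amig\'o et {\it al.} \cite{Amigo}. The least likely patterns are treated in Sec.~\ref{least}, and Sec.~\ref{num} contains numerical information and open questions.

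\section{Ordinal pattern probabilities as volumes}\label{volumes}

\subsection{The setting}

Fix $H\in{]0,1[}$ and let $(B(t))_{t\in\R}$ be standard fBm, that is, a mean-zero Gaussian process with
\[
\Cov(B(t),B(s))=\tfrac12\big(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\big).
\]
Put $X_k:=B(k)$, $Y_k:=X_k-X_{k-1}$ and $\rho_H(k):=\Cov(Y_1,Y_{1+k})$. The covariance matrices of $(X_1,\ldots,X_d)$ and $(Y_1,\ldots,Y_d)$ are denoted by $\Sigma_d$ and $R_d$. Unless stated otherwise, limits refer to $d\to\infty$, and constants may depend on $H$.

\begin{defi}
Let $S_d$ be the set of permutations $r=(r_0,\ldots,r_d)$ of $\{0,\ldots,d\}$. A vector $(x_0,\ldots,x_d)$ has the \textit{ordinal pattern} $r$ iff $x_{d-r_0}>\ldots>x_{d-r_d}$. Let $\cC_r$ be the cone of all $x\in\R^d$ such that $(0,x_1,\ldots,x_d)$ has the pattern $r$, and let
\[
p_r\ :=\ \P\big((X_1,\ldots,X_d)\in\cC_r\big).
\]
We write $\pmax$ and $\pmin$ for the largest and the smallest $p_r$ with $r\in S_d$, and $\pmon$ for the common probability of the \textit{monotone} patterns $(0,1,\ldots,d)$ and $(d,\ldots,1,0)$.
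\hfill$\square$
\end{defi}

\begin{lem}\label{persistent}
If $H\geq\frac12$ then $p_r<\pmon$ for all $d$ and all non-monotone $r\in S_d$.
\end{lem}
\begin{proof}
The pattern $r$ prescribes the signs $e_1,\ldots,e_d$ of the increments, and $e_k\neq e_{k+1}$ for some $k$. These signs leave the order of $X_{k-1}$ and $X_{k+1}$ undecided, hence $p_r<\P(e_jY_j>0\text{ for }j\leq d)$. By Slepian's inequality \cite{Slepian}, the orthant probability of a mean-zero Gaussian vector with given variances is non-decreasing in the covariances. Since $\rho_H\geq0$, the last probability is at most $\pmon$.
\end{proof}

\paragraph{The spectral density.}
Write $\langle g\rangle:=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\,d\lambda$ and $w(\lambda):=2-2\cos\lambda$, and recall that $\langle\log w\rangle=0$. One has $\rho_H(k)=\langle e^{ik\lambda}f_H\rangle$ with
\[
f_H(\lambda)=\sin(\pi H)\,\Gamma(2H+1)\,w(\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}
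\]
(see \cite{Beran}). Define
\[
\sigma_H:=\exp\big(\tfrac12\langle\log f_H\rangle\big),\qquad
c_H:=\frac1{\sigma_H}\sqrt{\frac e{2\pi}},\qquad
\kappa:=\frac2{\sqrt{f_H(\pi)}} .
\]
Szeg\H o's Theorem \cite{Szego} says that, if $g\geq0$ and $\log g$ are integrable, the $d$-th root of the $d\times d$ Toeplitz determinant with symbol $g$ tends to $\exp\langle\log g\rangle$. Thus $(\det\Sigma_d)^{1/d}=(\det R_d)^{1/d}\to\sigma_H^2$.

The function $f_H/w$ is convex on $]0,2\pi[$ and symmetric about $\pi$, so $f_H\geq\kappa^{-2}w$. Now $w$ is the spectral density of the increments of a sequence of independent standard normal variables $\zeta_k$. Hence, in the order of quadratic forms,
\begin{equation}\label{white}
\Sigma_d\ \geq\ \kappa^{-2}\Sigma_d^0\ \geq\ \kappa^{-2}\,{\rm Id},
\end{equation}
where $\Sigma_d^0$ is the covariance matrix of $(\zeta_k-\zeta_0)_{k=1}^d$.

\subsection{The Cameron--Martin ball}

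For a square integrable random variable $\xi$ with $L^2$-norm $\|\xi\|$, put
\[
\psi_\xi(t):=\E\big(\xi B(t)\big)\qquad(t\in\R).
\]
Let $\cK$ be the set of restrictions to $[0,1]$ of the $\psi_\xi$ with $\|\xi\|\leq1$. Here one may take $\xi$ in the closed linear span of $(B(t))_{t\in[0,1]}$, so $\cK$ depends only on the distribution of $B$. Each $\psi\in\cK$ satisfies $\psi(0)=0$ and
\begin{equation}\label{holder}
|\psi(t)-\psi(s)|\leq|t-s|^H .
\end{equation}
Together with the weak compactness of the unit ball of $L^2$, this shows that $\cK$ is compact in the supremum norm.

Let $T_d\psi:=(\psi(k/d))_{k=1}^d$. The vector $T_dB$ has the covariance matrix $d^{-2H}\Sigma_d$. Therefore $T_d\cK$ is the ellipsoid
\[
\cE_d:=\{x\in\R^d:\ |x|_d\leq1\},\qquad\text{where}\quad |x|_d^2:=d^{2H}x^T\Sigma_d^{-1}x .
\]
By (\ref{white}),
\begin{equation}\label{cube}
|x|_d\ \leq\ \kappa\,d^{H+\frac12}\max_k|x_k| .
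\end{equation}
The volume $\omega_d$ of the Euclidean unit ball satisfies $\omega_d^{1/d}\sim\sqrt{2\pi e/d}$, hence
\begin{equation}\label{volE}
\vol(\cE_d)^{1/d}\ \sim\ \sqrt{2\pi e}\,\sigma_H\,d^{-H-\frac12}.
\end{equation}
The direction of a standard normal vector is uniformly distributed, and $\cC_r$ is a cone. This gives the first formula below, and the second follows from (\ref{volE}) and $(d!)^{1/d}\sim d/e$.

\begin{lem}\label{volume}
Let $V_r:=d!\,\vol(\cC_r\cap\cE_d)$. Then $p_r=\vol(\cC_r\cap\cE_d)/\vol(\cE_d)$ and, uniformly in $r\in S_d$,
\[
p_r^{1/d}\ \sim\ c_H\,d^{H-\frac12}\,V_r^{1/d}.
\]
\end{lem}

\section{The most likely patterns}\label{most}

In this section and the next, $H<\frac12$. Then increments of $B$ over non-overlapping intervals are negatively correlated, and increments over nested intervals are positively correlated. Moreover, $\sum_{j\in\Z}\rho_H(j)=0$, and $-\rho_H(j)$ lies between two positive multiples of $j^{2H-2}$ for $j\geq1$. All of this follows directly from the covariance function.

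\subsection{A variational problem}

For a probability measure $\mu$ on $[-1,1]$, let $h(\mu):=-\int\nu\log\nu$ if $\mu$ has a Lebesgue density $\nu$, and $h(\mu):=-\infty$ otherwise.

\begin{defi}
For a continuous $\psi:[0,1]\to[-1,1]$, let the \textit{occupation measure} $\mu_\psi$ be the image of Lebesgue measure under $\psi$, and let $h(\psi):=h(\mu_\psi)$. Define
\[
A_H:=\max_{\psi\in\cK}e^{h(\psi)},\qquad
M_H:=\max\big\{e^{h(\psi)}:\ \psi\in\cK\text{ non-decreasing}\big\}.
\]
\hfill$\square$
\end{defi}

The maxima exist since $h$ is upper semicontinuous with respect to weak convergence of measures, and hence to uniform convergence of functions. For the same reason,
\begin{equation}\label{usc}
\max_{\cF_\eta}h\ \downarrow\ \max_{\cF}h\qquad\text{whenever compact sets $\cF_\eta$ decrease to $\cF$.}
\end{equation}
Note that $h(b\psi)=h(\psi)+\log b$ for $0<b\leq1$. The function $\psi_{B(1)}$ has derivative at least $2H$ on $]0,1[$, so $2H\leq M_H\leq A_H\leq2$.

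\paragraph{Upper bound.}
We use the upper bound in Sanov's Theorem (\cite{DemboZeitouni}, Theorem 6.2.10) for the uniform distribution on $[-1,1]$. It says the following. If $\mathcal M$ is a weakly closed set of probability measures on $[-1,1]$, and $Q_d$ is the set of $x\in[-1,1]^d$ with empirical distribution in $\mathcal M$, then $\limsup\vol(Q_d)^{1/d}\leq\max_{\mathcal M}e^h$.

\begin{lem}\label{upper}
For each non-empty closed $\cF\subset\cK$,
\[
\limsup_{d\to\infty}\ \max_{r\in S_d}\big(d!\,\vol(\cC_r\cap T_d\cF)\big)^{1/d}\ \leq\ \max_{\psi\in\cF}e^{h(\psi)}.
\]
\end{lem}
\begin{proof}
The $d!$ images of $\cC_r\cap T_d\cF$ under permutations of the coordinates are disjoint. By (\ref{holder}), each point in their union has an empirical distribution within Wasserstein distance $d^{-H}$ of the compact set $\{\mu_\psi:\psi\in\cF\}$. Apply Sanov's Theorem to the closed $\eta$-neighbourhood of this set, and let $\eta\downarrow0$ using (\ref{usc}).
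\end{proof}

\paragraph{Lower bound.}
For a fixed $\varepsilon>0$ we divide the real line into cells of length
\[
\delta:=\varepsilon\,d^{-H-\frac12}.
\]
By (\ref{cube}), moving each coordinate within its cell has little effect on $|\cdot|_d$. On the other hand, since $H<\frac12$, the coordinates of a point of $\cE_d$ occupy far fewer than $d$ cells. For integers $I_1,\ldots,I_d$, let $\Ent(I)$ be the Shannon entropy of their empirical distribution.

\begin{lem}\label{cells}
Let $(z_0,\ldots,z_d)$ have the pattern $r$, and suppose that $x:=(z_k-z_0)_{k=1}^d$ satisfies $|x|_d\leq1-2\kappa\varepsilon$. Put $I_k:=\lfloor z_k/\delta\rfloor$. Then, uniformly in $z$,
\[
V_r^{1/d}\ \geq\ (1-o(1))\,\delta\,e^{\Ent(I)}.
\]
\end{lem}
\begin{proof}
Let $N_i$ be the number of $k\in\{1,\ldots,d\}$ with $I_k=i$. Consider the set of $z'\in\R^{d+1}$ which have the pattern $r$ and satisfy $\lfloor z_k'/\delta\rfloor=I_k$ for $k=0,\ldots,d$. It is obtained from a cube by prescribing the order within each cell, so its volume is at least $\delta^{d+1}/((d+1)\prod_iN_i!)$.

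For each such $z'$, the vector $x':=(z_k'-z_0')_{k=1}^d$ differs from $x$ by at most $2\delta$ in each coordinate. Thus $x'\in\cC_r\cap\cE_d$ by (\ref{cube}). The map $z'\mapsto(z_0',x')$ preserves volume, and $z_0'$ ranges over an interval of length $\delta$. Hence
\[
V_r\ \geq\ \frac{\delta^d}{d+1}\,\frac{d!}{\prod_iN_i!}\ \geq\ \delta^d\,(d+1)^{-n-1}e^{d\Ent(I)},
\]
where $n$ is the number of non-zero $N_i$. The last step is the standard bound for multinomial coefficients (\cite{DemboZeitouni}, Lemma 2.1.8). By (\ref{holder}), $n\leq2+1/\delta=o(d/\log d)$.
\end{proof}

The next Lemma shows that sampling a function in $\cK$ loses no entropy at the scale $\delta$.

\begin{lem}\label{sampling}
Let $\psi\in\cK$ with $h(\psi)>-\infty$. For each $d$ there are integers $I_0=0,I_1,\ldots,I_d$ such that $|\delta I_k-\psi(k/d)|\leq\delta$ for all $k$ and
\[
\Ent(I)+\log\delta\ \geq\ h(\psi)-o(1).
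\]
If $\psi$ is non-decreasing, then so is $(I_k)$.
\end{lem}
\begin{proof}
For $s\in{]0,1[}$ let $D_k:=B(k/d)-B((k-s)/d)$, $k=1,\ldots,d$. These variables are negatively correlated. Further, $B(1)-\sum_lD_l$ is a sum of increments over the remaining intervals, so
\[
\sum_l\Cov(D_k,D_l)\ \geq\ \Cov(D_k,B(1))\ \geq\ 0.
\]
The absolute row sums of the covariance matrix of $(D_k)$, and hence its norm, are therefore at most $2d^{-2H}$. Consequently, $\sum_k(\E\,\xi D_k)^2\leq2d^{-2H}\|\xi\|^2$ for every $\xi$. By integration over $s$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{step}
\int_0^1\big|\psi_\xi(t)-\psi_\xi(\lceil dt\rceil/d)\big|\,{\rm d}t\ \leq\ \sqrt2\,\|\xi\|\,d^{-H-\frac12}.
\end{equation}
If $\xi$ is a finite linear combination of values of $B$, then $\psi_\xi$ has bounded variation on $[0,1]$ and the left side is $O(1/d)=o(\delta)$. By approximation and (\ref{step}), it is $o(\delta)$ for the given $\psi$ as well.

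Let $\tau$ be uniformly distributed on $]0,1]$. For $\vartheta\in[0,1[$ put
\[
I_k:=\lfloor\vartheta+\psi(k/d)/\delta\rfloor,\qquad
L:=\lfloor\vartheta+\psi(\tau)/\delta\rfloor,\qquad
D:=L-I_{\lceil d\tau\rceil}.
\]
The average of $|\lfloor\vartheta+y\rfloor-\lfloor\vartheta+y'\rfloor|$ over $\vartheta$ equals $|y-y'|$. So we can choose $\vartheta$, depending on $d$, such that $\E|D|\to0$. As $D$ is integer-valued, its Shannon entropy then tends to $0$. The entropy of $L$ is thus at most $\Ent(I)+o(1)$, and by Jensen's inequality it is at least $h(\psi)-\log\delta$.
\end{proof}

\subsection{Limit behaviour}

\begin{theo}\label{limit}
If $H<\frac12$ then
\[
(\pmax)^{1/d}\ \sim\ c_HA_H\,d^{H-\frac12}\qquad\text{and}\qquad
(\pmon)^{1/d}\ \sim\ c_HM_H\,d^{H-\frac12}.
\]
In particular,
\[
\log\P(Y_1>0,\ldots,Y_d>0)\ =\ -\big(\tfrac12-H\big)\,d\log d+d\log(c_HM_H)+o(d).
\]
\end{theo}
\begin{proof}
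By Lemma \ref{volume}, we have to show that $\max_rV_r^{1/d}\to A_H$ and that $V_r^{1/d}\to M_H$ for the increasing pattern $r$.

The first upper bound is Lemma \ref{upper} with $\cF=\cK$. For the second, let $\cF_\eta$ be the set of $\psi\in\cK$ with $\psi(s)\leq\psi(t)+\eta$ for all $s\leq t$. If $r$ is increasing and $2d^{-H}\leq\eta$, then $\cC_r\cap\cE_d\subset T_d\cF_\eta$ by (\ref{holder}). Now apply Lemma \ref{upper} and (\ref{usc}).

For the lower bounds, let $\psi$ attain $A_H$ or $M_H$, respectively, and let $\varepsilon$ be so small that $b:=1-4\kappa\varepsilon>0$. Take $I_k$ from Lemma \ref{sampling} for the function $b\psi$, and put $z_k:=\delta(I_k+\frac k{d+1})$. These numbers are distinct, they increase if $\psi$ is non-decreasing, $z_0=0$, and $|z_k-b\psi(k/d)|\leq2\delta$. By (\ref{cube}), Lemma \ref{cells} applies. For the pattern $r$ of $z$ it yields $V_r^{1/d}\geq(1-o(1))\,b\,e^{h(\psi)}$. Let $\varepsilon\downarrow0$.
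\end{proof}

\subsection{Comparison with the monotone patterns}

To compare $A_H$ and $M_H$, we examine a best monotone function near the time $0$. It turns out to have a cusp there when it is continued to negative times. The proof uses a power function as a barrier, an idea familiar from singular elliptic equations (see Lazer and McKenna \cite{Lazer}).

\begin{lem}\label{cusp}
There is a $\xi$ with $\|\xi\|\leq1$ such that $\psi:=\psi_\xi$ has the following properties.
\begin{itemize}
\item[\rm(i)] On $[0,1]$, $\psi$ is increasing and $h(\psi)=\log M_H$.
\item[\rm(ii)] $\mu_\psi$ has a density $\nu$ with $\nu(y)\to0$ as $y\downarrow0$.
\item[\rm(iii)] The function $t\mapsto\psi(-t)$ is continuously differentiable for $t>0$, and its derivative tends to $+\infty$ as $t\downarrow0$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\alpha:=\frac12-H$. For $n\in\N$, let $u\in{]0,\infty[}^n$ minimize $\frac12u^TR_nu-\sum_k\log u_k$. Then
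\begin{equation}\label{euler}
(R_nu)_k=1/u_k\quad(k=1,\ldots,n),\qquad u^TR_nu=n.
\end{equation}

We first bound $u$ from above. Let $0<\gamma\leq\alpha$ and $v_k:=k^\gamma$. Since $\rho_H(j)<0$ for $j\neq0$ and $\sum_j\rho_H(j)=0$,
\[
(R_nv)_k\ \geq\ \sum_{l=1}^\infty\rho_H(l-k)\,l^\gamma
\ =\ \sum_{j=1}^\infty|\rho_H(j)|\,\big(2k^\gamma-(k+j)^\gamma-(k-j)_+^\gamma\big).
\]
For $j\leq k$ the bracket is non-negative by concavity. For $j>k$ it is at least
\[
k^\gamma\big(2-(2j/k)^\gamma\big)\ \geq\ k^\gamma\Big(1-\frac\gamma\alpha\,(2j/k)^\alpha\Big),
\]
because $(y^\gamma-1)/\gamma$ is non-decreasing in $\gamma$. Both $\sum_{j>k}|\rho_H(j)|$ and $\sum_{j>k}|\rho_H(j)|(2j/k)^\alpha$ lie between positive multiples of $k^{-2\alpha}$. So we can fix $\gamma>0$ and $c>0$, independent of $n$, such that $(R_nv)_k\geq c\,k^{\gamma-2\alpha}$ for all $k\leq n$.

Let $K:=\max_lu_l/v_l$ be attained at $k$. The vector $Kv-u$ is non-negative and vanishes at $k$, hence $(R_n(Kv-u))_k\leq0$. By (\ref{euler}) this gives $Kc\,k^{\gamma-2\alpha}\leq1/(Kk^\gamma)$, so that $K\leq Cn^{\alpha-\gamma}$ with $C:=c^{-1/2}$. The step function $U_n(t):=n^{-\alpha}u_{\lceil nt\rceil}$ on $]0,1]$ thus satisfies
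\begin{equation}\label{barrier}
0\ <\ U_n(t)\ \leq\ C\,(\lceil nt\rceil/n)^\gamma\ \leq\ C.
\end{equation}

For a function $\phi$, write $\Delta_k\phi:=\phi(k/n)-\phi((k-1)/n)$. Define
\[
\xi_n:=\sum_{k=1}^nU_n(k/n)\,\Delta_kB,\qquad \chi_n(t):=\int_0^t\frac{ds}{U_n(s)} .
\]
By self-similarity and (\ref{euler}), $\|\xi_n\|=1$ and $\Delta_k\psi_{\xi_n}=1/(nU_n(k/n))$. So $\chi_n$ is the polygon interpolating $\psi_{\xi_n}$ at the times $k/n$. Along a subsequence, $\xi_n$ converges weakly in $L^2$ to some $\xi$, and $U_n$ converges weakly$^*$ in $L^\infty$ to some $U\geq0$. Then $\psi_{\xi_n}\to\psi:=\psi_\xi$ pointwise on $\R$ and, by (\ref{holder}), $\chi_n\to\psi$ uniformly on $[0,1]$.

(i) Let $\phi\in\cK$ be non-decreasing with $h(\phi)=\log M_H$. The measure $\mu_\phi$ gives mass $1/n$ to each of $n$ adjacent intervals of lengths $\Delta_k\phi$, so $h(\phi)\leq\frac1n\sum_k\log(n\Delta_k\phi)$. Further, $\sum_kU_n(k/n)\Delta_k\phi\leq\|\xi_n\|=1$. The inequality between the geometric and the arithmetic mean gives
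\[
\log M_H\ \leq\ -\int_0^1\log U_n\ =\ h(\chi_n).
\]
By upper semicontinuity, $h(\psi)\geq\log M_H$. From (\ref{barrier}) one obtains
\begin{equation}\label{steep}
\psi(t)-\psi(s)\ \geq\ \frac{t-s}{Ct^\gamma}\qquad(0\leq s<t\leq1).
\end{equation}
So $\psi$ is increasing, and therefore $h(\psi)=\log M_H$.

(ii) The distribution function of $\mu_\psi$ is the inverse of $\psi$. By (\ref{steep}), it has Lipschitz constant at most $Ct^\gamma$ on $[0,\psi(t)]$.

(iii) Let $t=m/n$ with $1\leq m\leq n$. The numbers $\Cov(\Delta_kB,B(t))$ are negative for $k>m$. For $k\leq m$ they are positive and add up to $t^{2H}$. Hence $\chi_n(t)=\psi_{\xi_n}(t)\leq Ct^{2H}$, and the Cauchy--Schwarz inequality gives $\int_0^tU_n\geq t^2/\chi_n(t)\geq t^{2-2H}/C$. Passing to the limit, we get for all $t\in{]0,1]}$
\[
\int_0^tU(s)\,s^{2H-2}\,ds\ \geq\ t^{2H-2}\int_0^tU(s)\,ds\ \geq\ \frac1C .
\]
As the bound does not depend on $t$, the integral on the left is infinite. Next, for $t>0$,
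\[
\psi(-t)=H\int_0^1U(s)\big(s^{2H-1}-(s+t)^{2H-1}\big)\,ds,
\]
since the covariance function yields the same formula for $\psi_{\xi_n}$ and $U_n$. The derivative with respect to $t$ is $H(1-2H)\int_0^1U(s)(s+t)^{2H-2}\,ds$. By monotone convergence it tends to $+\infty$ as $t\downarrow0$.
\end{proof}

\begin{theo}\label{strict}
If $H<\frac12$ then $A_H>M_H$, and thus
\[
\lim_{d\to\infty}\big(\pmon/\pmax\big)^{1/d}\ =\ M_H/A_H\ <\ 1.
\]
Consequently, the monotone patterns are the most likely ones at all orders if and only if $H\geq\frac12$.
\end{theo}
\begin{proof}
Let $\psi$ and $\nu$ be as in Lemma \ref{cusp}. For $t>0$ we rescale the piece of $\psi$ over $[-t,1]$ and put
\[
\phi(s):=(1+t)^{-H}\big(\psi((1+t)s-t)-\psi(-t)\big)\qquad(s\in[0,1]).
\]
The same transformation takes $B$ into a standard fBm, hence $\phi\in\cK$.

For small $t$, by (iii), the image under $\psi$ of Lebesgue measure on $[-t,0]$ has a density $\nu_t$. It has integral $t$, vanishes outside $[0,\psi(-t)]$, and tends to $0$ uniformly as $t\downarrow0$. Together with (ii), this shows
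\[
\eta_t:=\sup_{]0,\psi(-t)]}(\nu+\nu_t)\ \longrightarrow\ 0\qquad(t\downarrow0).
\]
The convexity of $y\log y$ and (i) give
\begin{align*}
\int(\nu+\nu_t)\log(\nu+\nu_t)\ &\leq\ \int\nu\log\nu+\int\nu_t\big(1+\log(\nu+\nu_t)\big)\\
&\leq\ -\log M_H+t\log(e\eta_t).
\end{align*}
The measure $\mu_\phi$ is obtained from the density $(\nu+\nu_t)/(1+t)$ by a translation and a scaling with the factor $(1+t)^{-H}$. Therefore
\begin{align*}
h(\phi)\ &=\ (1-H)\log(1+t)-\frac1{1+t}\int(\nu+\nu_t)\log(\nu+\nu_t)\\
&\geq\ \log M_H-\frac t{1+t}\log(e\eta_tM_H).
\end{align*}
This exceeds $\log M_H$ for small $t$. The other statements follow from Theorem \ref{limit} and Lemma \ref{persistent}.
\end{proof}

The most likely patterns differ from the monotone ones by more than a few local exchanges.

\begin{cor}\label{shape}
Let $H<\frac12$. For each $d$ choose a most likely pattern, and let $P_d(k)$ be the rank, counted from below, which it gives to the value at time $k$. Every subsequence of the functions $t\mapsto P_d(\lfloor dt\rfloor)/d$ has a further subsequence converging uniformly on $[0,1]$ to $F\circ\psi$, where $\psi$ attains $A_H$ and $F$ is the distribution function of $\mu_\psi$. No such limit is monotone.
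\end{cor}
\begin{proof}
On a closed subset of $\cK$ without maximizers, the maximum of $e^h$ is less than $A_H$. By Lemma \ref{upper} and Theorem \ref{limit}, the cone of the chosen pattern therefore contains a point $T_d\psi_d$, where the distance of $\psi_d\in\cK$ to the set of maximizers tends to $0$. Pass to a subsequence along which $\psi_d$ converges to a maximizer $\psi$. Since $F$ is continuous, the empirical distribution functions of $T_d\psi_d$ converge uniformly to $F$, which gives the convergence of the ranks. Finally, $F$ is strictly increasing on the range of $\psi$, and by Theorem \ref{strict} neither $\psi$ nor $-\psi$ is non-decreasing.
\end{proof}

\section{The weight of the likely patterns}\label{weight}

Each single pattern has a superexponentially small probability. The likely patterns taken together have an exponentially small one, with a rate that does not depend on $H$.

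\begin{theo}\label{mass}
If $H<\frac12$ and $0<a<1$ then
\[
\lim_{d\to\infty}\Big(\sum_{r\in S_d:\ p_r\geq a^d\pmax}p_r\Big)^{1/d}\ =\ \sqrt{1-a^2}.
\]
\end{theo}
\begin{proof}
Call $r$ \textit{likely} if $p_r\geq a^d\pmax$, and let $G$ be the union of the sets $\cC_r\cap\cE_d$ over all likely $r$. The sum in question is $\vol(G)/\vol(\cE_d)$. Recall that $\max_rV_r^{1/d}\to A_H$.

\textit{Upper bound.} Let $0<b<a$, and let $\cF$ be the set of functions in $\cK$ within distance $\eta$ of $b\cK$. By (\ref{usc}), $\max_{\cF}e^h<aA_H$ for some $\eta>0$. By Lemma \ref{upper}, for large $d$ and each likely $r$, at most half of the volume of $\cC_r\cap\cE_d$ lies in $T_d\cF$. Thus $\vol(G)\leq2\vol(\cE_d\setminus T_d\cF)$.

The linear map $\xi\mapsto T_d\psi_\xi$ takes the unit ball in the span of $B(1/d),\ldots,B(1)$ bijectively onto $\cE_d$. Fix $m$ with $(2/m)^H\leq\eta$. For $d>m$, put $t_j:=\lceil jd/m\rceil/d$ and let $\xi'$ be the orthogonal projection of $\xi$ onto the span of $B(t_1),\ldots,B(t_m)$. For $\|\xi\|\leq1$, $t\in[0,1]$ and the nearest $t_j$,
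\[
|\psi_\xi(t)-\psi_{\xi'}(t)|=\big|\E\big((\xi-\xi')(B(t)-B(t_j))\big)\big|\leq\eta .
\]
So $\|\xi'\|\leq b$ implies $\psi_\xi\in\cF$. If $\|\xi'\|>b$, then $\|\xi-\xi'\|^2\leq1-b^2$. Hence
\[
\frac{\vol(G)}{\vol(\cE_d)}\ \leq\ \frac{2\,\omega_m\,\omega_{d-m}}{\omega_d}\,(1-b^2)^{(d-m)/2}\ =\ (1-b^2)^{d/2}e^{o(d)}.
\]
Now let $b\uparrow a$.

\textit{Lower bound.} We add short range dependent noise to an optimal function. Let $a<b<1$ and $0<\beta<\sqrt{1-b^2}$, and take $\varepsilon>0$ so small that
\begin{equation}\label{room}
\sqrt{(b+\kappa\varepsilon)^2+\beta^2}\ <\ 1-2\kappa\varepsilon .
\end{equation}
Truncating $f_H/w$ at a high level and approximating uniformly from below, we find an even, positive trigonometric polynomial $g$ with $wg\leq f_H$ and $\langle\log g\rangle\geq\log\sigma_H^2-2\varepsilon$. Let $(Z_k)$ be a stationary mean-zero Gaussian sequence with spectral density $g$. It is $\ell$-dependent, where $\ell$ is the degree of $g$. Let $\psi$ attain $A_H$, take $I_k$ from Lemma \ref{sampling} for $b\psi$, and put
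\[
z_k:=\delta I_k+\beta\,d^{-H-\frac12}Z_k,\qquad x:=(z_k-z_0)_{k=1}^d .
\]
The vector $x$ is non-degenerate Gaussian, and $|\E x|_d\leq b+\kappa\varepsilon$ by (\ref{cube}). Since $wg\leq f_H$, its covariance matrix in orthonormal coordinates for $|\cdot|_d$ is at most $(\beta^2/d)\,{\rm Id}$. Hence $\E|x|_d^2\leq(b+\kappa\varepsilon)^2+\beta^2$ and $\V(|x|_d^2)=O(1/d)$. By (\ref{room}) and Chebyshev's inequality, the event $\Omega_d:=\{|x|_d\leq1-2\kappa\varepsilon\}$ has probability $1-O(1/d)$.

One has $\lfloor z_k/\delta\rfloor=I_k+J_k$ with $J_k:=\lfloor\beta Z_k/\varepsilon\rfloor$. Let $N_i$ be the number of $k\in\{1,\ldots,d\}$ with $I_k+J_k=i$, and let $n_i:=\E N_i$. By $\ell$-dependence, $\E N_i^2\leq n_i^2+(2\ell+1)n_i$. Jensen's inequality and $\log(1+y)\leq\sqrt y$ give
\[
\E(N_i\log N_i)\ \leq\ n_i\log\frac{\E N_i^2}{n_i}\ \leq\ n_i\log n_i+\sqrt{(2\ell+1)n_i}.
\]
The distribution $(n_i/d)$ is the convolution of the empirical distribution of $I$ with the distribution of $J_0$, so its entropy is at least $\Ent(I)$. Moreover, $I$ takes $O(1/\delta)$ values and $\sum_j\P(J_0=j)^{1/2}<\infty$, so $\sum_i\sqrt{n_i}=O(\sqrt{d/\delta})=o(d)$. For $W:=\Ent(I+J)+\log\delta$ we obtain
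\[
\E W\ \geq\ \Ent(I)+\log\delta-o(1)\ \geq\ \log(bA_H)-o(1).
\]
For large $d$ one always has $W\leq\log d$, and on $\Omega_d$ one has $W\leq\log(1+2\delta)$, since at most $2+1/\delta$ cells are occupied. As $\sqrt{ab}<b$, it follows that the probability of $\Omega_d\cap\{W\geq\log(\sqrt{ab}\,A_H)\}$ stays bounded away from $0$. On this event, for large $d$, Lemma \ref{cells} shows that the pattern of $z$ is likely, because $\sqrt{ab}>a$. Thus $\liminf\P(x\in G)>0$.

Let $\Lambda$ be the covariance matrix of $x$. With probability tending to $1$, the density of $x$, evaluated at $x$, is at most $(2\pi)^{-d/2}(\det\Lambda)^{-1/2}e^{-(d-d^{2/3})/2}$. Using Szeg\H o's Theorem for the symbol $wg$ and then (\ref{volE}), we conclude
\begin{align*}
\vol(G)^{1/d}\ &\geq\ (1-o(1))\sqrt{2\pi e}\,\beta\,d^{-H-\frac12}\,e^{\langle\log g\rangle/2}\\
&\geq\ (1-o(1))\,\beta e^{-\varepsilon}\vol(\cE_d)^{1/d}.
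\end{align*}
Let $\varepsilon\downarrow0$, then $\beta\uparrow\sqrt{1-b^2}$, and finally $b\downarrow a$.
\end{proof}

\begin{cor}\label{count}
For $H<\frac12$, the patterns which are more likely than the monotone ones have total probability $(1-M_H^2/A_H^2)^{d/2}e^{o(d)}$. Their number is $d^{(\frac12-H)d}e^{O(d)}$.
\end{cor}
\begin{proof}
Apply Theorem \ref{mass} with $a$ slightly below and slightly above $M_H/A_H$. By Theorem \ref{limit}, each of these patterns has probability $d^{-(\frac12-H)d}e^{O(d)}$.
\end{proof}

\begin{cor}\label{renyi}
For $H<\frac12$ and $q>1$, the R\'enyi permutation entropy satisfies
\begin{align*}
\frac1{1-q}\log\sum_{r\in S_d}p_r^q\ =\ &\big(\tfrac12-H\big)\,d\log d-d\log(c_HA_H)\\
&+\frac d2\Big(\frac{q\log q}{q-1}-\log(q-1)\Big)+o(d).
\end{align*}
\end{cor}
\begin{proof}
With $a_r:=(p_r/\pmax)^{1/d}$ one has $\sum_rp_r^q=(\pmax)^{q-1}\sum_rp_r\,a_r^{(q-1)d}$. Divide the range $]0,1]$ of the $a_r$ into finitely many short intervals and apply Theorem \ref{mass}. This shows that the $d$-th root of the last sum tends to
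\[
\max_{0\leq a\leq1}a^{q-1}\sqrt{1-a^2}=\big((q-1)^{q-1}/q^q\big)^{1/2}.
\]
Now use Theorem \ref{limit}.
\end{proof}

In particular, the rate $z_q^*$ introduced in \cite{Amigo} equals $\frac12-H$ for these $H$ and $q$.

\section{The least likely patterns}\label{least}

At the other end of the distribution, a single explicit formula covers all $H$. The \textit{spiral} is the pattern $\ldots<x_4<x_2<x_0<x_1<x_3<\ldots$, in which every step reverses the direction and sets a new record.

\begin{theo}\label{minimum}
For each $H\in{]0,1[}$,
\[
\lim_{d\to\infty}\big(d!\,\pmin\big)^{1/d}\ =\ \frac{\sqrt{f_H(\pi)}}{2\sigma_H},
\]
and the same holds with the probability of the spiral in place of $\pmin$.
\end{theo}
\begin{proof}
By (\ref{white}), $\cE_d$ contains the ellipsoid formed with $\kappa^{-2}\Sigma_d^0$ instead of $\Sigma_d$. The cones $\cC_r$ divide this ellipsoid into parts of equal volume, since all patterns of $(\zeta_0,\ldots,\zeta_d)$ are equally likely. As $\det\Sigma_d^0=d+1$,
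\[
\pmin\ \geq\ \frac1{(d+1)!}\,\frac{\kappa^{-d}\sqrt{d+1}}{\sqrt{\det\Sigma_d}} .
\]
This gives the lower bound.

Now let $r$ be the spiral. For $x\in\R^d$ put $z_k:=(-1)^{k+1}(x_k-x_{k-1})$, where $x_0=z_0=0$. The coordinates $g_k:=z_k-z_{k-1}$ preserve volume and turn $\cC_r$ into the positive orthant. Let $Q$ be the quantile function of $|\zeta_0|$, fix $n\in\N$, and define
\[
\theta:=\min\{Q,n\},\qquad\Theta(t):=\int_t^1\theta,\qquad
s_d^2:=\V\Big(\sum_{k=1}^d(-1)^k\theta(k/d)Y_k\Big).
\]
Then $s_d^2=\langle\,|P|^2f_H(\cdot+\pi)\rangle$ with $P(\lambda):=\sum_k\theta(k/d)e^{ik\lambda}$. Since $\int_0^1Q^2=1$, one has $\langle|P|^2\rangle\leq d+O(1)$. By summation by parts, $P$ is bounded uniformly in $d$ on $[-\pi,\pi]$ outside any neighbourhood of $0$. The function $f_H$ is integrable and is continuous at $\pi$, so $s_d^2\leq(f_H(\pi)+o(1))\,d$.

For $x\in\cC_r\cap\cE_d$, the monotonicity of $\theta$ and the Cauchy--Schwarz inequality give
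\[
d\sum_{j=1}^d\Theta\big(\tfrac{j-1}d\big)g_j\ \leq\ \sum_{j=1}^dg_j\sum_{k=j}^d\theta(k/d)\ =\ \sum_{k=1}^d\theta(k/d)z_k\ \leq\ d^{-H}s_d .
\]
So $\cC_r\cap\cE_d$ lies in a simplex. Computing its volume and using that $\Theta$ decreases, we get
\[
V_r^{1/d}\ \leq\ d^{-H-1}s_d\,\exp\Big(-\int_0^1\log\Theta\Big).
\]
Since $d!\,p_r=V_r/\vol(\cE_d)$, (\ref{volE}) yields
\[
\limsup_{d\to\infty}\,(d!\,p_r)^{1/d}\ \leq\ \frac{\sqrt{f_H(\pi)}}{\sqrt{2\pi e}\,\sigma_H}\exp\Big(-\int_0^1\log\Theta\Big).
\]
As $n\to\infty$, $\Theta$ increases to $\sqrt{2/\pi}\,e^{-Q^2/2}$. Hence $\int_0^1\log\Theta$, which is finite, increases to $\log(2/\sqrt{2\pi e})$. This gives the upper bound.
\end{proof}

For $H=\frac12$ the limit is $\frac12$. This agrees with the exact probability $1/(2^dd!)$ of the spiral, which prescribes the signs of $d$ independent increments and the order of their absolute values.

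\section{Numerical values and open questions}\label{num}

\paragraph{The constant $M_H$.}
Let $H<\frac12$ and
\[
\lambda_H:=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.
\]
Norros et {\it al.} \cite{Norros} have shown that, for a suitable positive multiple $u$ of $(t(1-t))^{\frac12-H}$, the variable $\xi:=\int_0^1u\,dB$ satisfies $\psi_\xi(t)=t$ on $[0,1]$ and $\|\xi\|^2=\int_0^1u=1/\lambda_H$. Hence $t\mapsto\sqrt{\lambda_H}\,t$ belongs to $\cK$. Conversely, if $\phi\in\cK$ is non-decreasing with $h(\phi)>-\infty$, then $h(\phi)=\int\log\phi'$ and $\int u\phi'\leq\int u\,d\phi\leq\|\xi\|$. Jensen's inequality gives $h(\phi)\leq\log\|\xi\|-\int\log u$. Altogether,
\[
1\ \leq\ \frac{M_H}{\sqrt{\lambda_H}}\ \leq\ e^{1-2H}\,\frac{\Gamma(\frac32-H)^2}{\Gamma(3-2H)}\ \leq\ \frac{e\pi}8\ <\ 1.07 .
\]
The third inequality holds because its left side is log-convex in $H$, with the values $e\pi/8$ and $1$ at $H=0$ and $H=\frac12$. Thus $M_H$ is determined to within $7$ per cent.

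\paragraph{A short pattern.}
Theorem \ref{strict} does not say at which order the monotone patterns are overtaken. The following numerical calculation, which is not used above, shows that $d=9$ suffices for small $H$. For such $H$, the Gaussian vector with covariances $1-|j-k|^{2H}$ has the same pattern probabilities as fBm. Expanding its density at $H=0$ gives
\[
(d+1)!\,p_r=1-2H\sum_{j<k}\log(k-j)\,\E\big(\zeta_j\zeta_k\,\big|\,(\zeta_0,\ldots,\zeta_d)\text{ has the pattern }r\big)+O(H^2).
\]
Let $r$ be the pattern $x_1<x_0<x_2<\ldots<x_9$, and let $\zeta_{(0)}<\ldots<\zeta_{(9)}$ be the order statistics of $\zeta_0,\ldots,\zeta_9$. Then
\[
10!\,\big(p_r-p_9^{\rm mon}\big)=2H\sum_{k=2}^9\log\frac k{k-1}\;\E\big((\zeta_{(0)}-\zeta_{(1)})\,\zeta_{(k)}\big)+O(H^2).
\]
With the known moments of normal order statistics \cite{Teichroew}, the sum is approximately $0.024$, which is positive.

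\paragraph{Open questions.}
We have no closed form for $A_H$ or $M_H$. We do not know whether the function attaining $A_H$ is unique up to spatial and time reversal, or how often it changes direction. Further, Theorem \ref{minimum} shows that the spiral is least likely only up to a factor $e^{o(d)}$. Whether it is exactly the least likely pattern at every order remains open.

\begin{thebibliography}{99}

\bibitem{Amigo} Amig\'o,~J.~M., Dale,~R. and Tempesta,~P., A generalized permutation entropy for random processes. arXiv:2003.13728 (2020).

\bibitem{BandtShiha} Bandt,~C. and Shiha,~F., Order patterns in time series. \textit{J. Time Ser. Anal.} 28 (2007), 646-65.

\bibitem{Beran} Beran,~J., \textit{Statistics for Long-Memory Processes}. London: Chapman and Hall (1994).

\bibitem{Betken} Betken,~A., Buchsteiner,~J., Dehling,~H., M\"unker,~I., Schnurr,~A. and Woerner,~J.~H.~C., Ordinal patterns in long-range dependent time series. arXiv:1905.11033 (2019).

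\bibitem{DemboMukherjee} Dembo,~A. and Mukherjee,~S., Persistence of Gaussian processes: non-summable correlations. \textit{Probab. Theory Related Fields} 169 (2017), 1007-39.

\bibitem{DemboZeitouni} Dembo,~A. and Zeitouni,~O., \textit{Large Deviations Techniques and Applications, Second Edition}. New York: Springer-Verlag (1998).

\bibitem{Denoncourt} Denoncourt,~H., Ordinal pattern probabilities for symmetric random walks. arXiv:1907.07172 (2019).

\bibitem{Elizalde} Elizalde,~S. and Martinez,~M., The frequency of pattern occurrence in random walks. \textit{Discrete Math. Theor. Comput. Sci. Proc.}, FPSAC 2015 (2015).

\bibitem{FFN} Feldheim,~N., Feldheim,~O. and Nitzan,~S., Persistence of Gaussian stationary processes: a spectral perspective. \textit{Annals of Probability} 49 (2021), 1067-96.

\bibitem{Szego} Grenander,~U. and Szeg\H o,~G., \textit{Toeplitz Forms and Their Applications}. Berkeley: University of California Press (1958).

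\bibitem{Lazer} Lazer,~A.~C. and McKenna,~P.~J., On a singular nonlinear elliptic boundary-value problem. \textit{Proc. Amer. Math. Soc.} 111 (1991), 721-30.

\bibitem{Moench} M\"onch,~C., Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374 (2026).

\bibitem{Norros} Norros,~I., Valkeila,~E. and Virtamo,~J., An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \textit{Bernoulli} 5 (1999), 571-87.

\bibitem{SinnKeller} Sinn,~M. and Keller,~K., Estimation of ordinal pattern probabilities in fractional Brownian motion. arXiv:0801.1598 (2008).

\bibitem{Slepian} Slepian,~D., The one-sided barrier problem for Gaussian noise. \textit{Bell System Tech. J.} 41 (1962), 463-501.

\bibitem{Teichroew} Teichroew,~D., Tables of expected values of order statistics and products of order statistics for samples of size twenty and less from the normal distribution. \textit{Ann. Math. Statist.} 27 (1956), 410-26.

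\end{thebibliography}
\end{document}
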